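\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\FF}{\mathbb F}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bV}{\mathbf V}
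\newcommand{\algname}{\textsc{Patch}}\newcommand{\plan}{\textsc{Plan}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\Proj}{Proj}\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator*{\argmax}{argmax}
\allowdisplaybreaks

\title{Upper and Lower Bounds on the Number of Target Deployments\\ in Off-Dynamics Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-dynamics reinforcement learning (RL) uses a source domain, typically a simulator, to prepare for a target domain with different dynamics. Suppose both are linear Markov decision processes of dimension $d$ and horizon $H$, with transitions at total variation distance at most $\rho$. A distributionally robust policy is only guaranteed to be $\min\{H,\rho H^2\}$-optimal in the target, and below this accuracy the source is known not to reduce the worst-case number of target episodes. We prove that it does reduce the number of target \emph{deployments}, from $\widetilde\Theta(H)$ to $\widetilde\Theta(1+\rho H)$. With $\tO(1+\rho H)$ deployments, our algorithm \algname\ finds an $\epsilon$-optimal target policy from $\tO(\mathrm{poly}(d,H)/\epsilon^2)$ episodes, or attains average suboptimality $\tO(\mathrm{poly}(d,H)/\sqrt K)$ over $K$ episodes. It runs in polynomial time given one-step expectations in the source. It needs no coverage assumption, no fail state and no knowledge of $\rho$. A lower bound matches this rate up to logarithmic factors. For $\rho\le H^{-3}$ and large $d$ the bounds match up to constants, at $\Theta(\min\{H,\log d\cdot\log(H/\epsilon)/\log^2(1/\rho)\})$.
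\end{abstract}

\section{Introduction}

Policies for robots and other costly systems are usually trained in a simulator whose dynamics are slightly wrong. Off-dynamics RL \citep{eysenbach2021} studies this situation, and distributionally robust Markov decision processes (DRMDPs) are its main theoretical model. \citet{liu2024upper} consider a linear source whose factors may each be perturbed by $\rho$ in total variation (TV). Their analysis has two themes. Robust values have range $\min\{1/\rho,H\}$ instead of $H$, and a robust policy can be learned with few policy switches, which matters when changing a running policy is expensive.

All of those switches take place in the source. The expensive ones are in the target, and they cannot be avoided if one wants to do better than the robust policy, whose guarantee in the target is a suboptimality of $\min\{H,\rho H^2\}$. What is known about going further is discouraging. The source does not reduce the worst-case number of target samples \citep{qu2024}. Exploratory policies are known to transfer when $\rho$ is polynomially small in the dimension and the source is well conditioned \citep{wagenmaker2024}. Without a source, $\widetilde\Omega(H)$ rounds of data collection are necessary \citep{huang2022}. This leaves two questions:
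\begin{center}
\emph{Does an imperfect simulator reduce the number of deployments needed in the target?\\ If so, how does that number depend on the sim-to-real gap?}
\end{center}
We show that, up to logarithmic factors, the number is $H/\min\{1/\rho,H\}\asymp1+\rho H$. The length $\min\{1/\rho,H\}$ that bounds robust values is also the number of steps by which exploration can advance in one deployment. The \textbf{main contributions} are as follows.
\begin{itemize}[leftmargin=*,nosep]
\item We give an algorithm, \algname, that finds an $\epsilon$-optimal target policy with $\tO(1+\rho H)$ deployments of $\tO(d^7H^7/\epsilon^2)$ episodes each (Theorem~\ref{thm:pac}). The deployment bound depends on $d$ only logarithmically. The algorithm adapts to unknown, step-dependent shifts and never uses more than $H$ deployments.
\item A phased version has average suboptimality $\tO(d^{7/2}H^5/\sqrt K)$ against the optimal target policy, again with $\tO(1+\rho H)$ deployments (Theorem~\ref{thm:regret}).
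\item We prove that $\widetilde\Omega(\rho H)$ deployments are needed even to improve the robust guarantee by a constant factor (Theorem~\ref{thm:lower}). The hard instances have simplex features, a fail state and a fully known source. For small $\rho$ we determine the optimal number up to a constant factor (Corollary~\ref{cor:exact}). It grows with $\log d$, so no fixed number of deployments suffices even when $\rho H$ is tiny.
\end{itemize}

\paragraph{Novelty in Algorithm and Hard Instance Design}
\algname\ plans in a simulator that is patched with target data wherever those data are reliable. It imagines a long exploration run there, deploys all the imagined policies at once, discards the imagined data, and repeats. In the main hard instance, the state stores a short random fingerprint of each action. The target differs from the source at these steps only by removing fingerprint collisions. This change is small in TV, yet it turns an easily explored tree into a combination lock.

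\paragraph{Technical Challenges}
A small TV error can fall on exactly the directions on which an exploration design relies. If the planning model has error $\Delta$, the usual argument shows that one deployment leaves uncertainty $\tO(d\Delta)$. This leads to $\tO(1+d\rho H)$ deployments, which is no gain unless $\rho<1/d$. Our transfer lemma (Lemma~\ref{lem:transfer}) shows that $k$ deployments leave only $\tO(kd^{1/k}\Delta)$. Its proof tracks the size, measured by a log-determinant, of imagined data that would suffice if they were real. Each deployment makes most of those data redundant, and the next imagined run finds a correspondingly smaller replacement. A second difficulty is that statistical errors would grow exponentially in $\rho H$. We prevent this by sealing each step once the data certify it.

\paragraph{Notations}
We write $[H]=\{1,\dots,H\}$ and $\|y\|_A=\sqrt{y^\top Ay}$. For matrices, $\|\cdot\|_1$ is the nuclear norm and $\preceq$ is the semidefinite order. Clipping to $[0,H]$ is written $[\cdot]_{[0,H]}$. Logarithms are natural unless a base is shown. The notation $\tO$ hides polylogarithmic factors in $d,H,K,1/\epsilon$ and $1/\delta$.

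\section{Related Work}

\paragraph{Distributionally Robust MDPs}
Online learning of robust policies from source data is studied by \citet{lu2024} for tabular models, by \citet{liuxu2024} and \citet{liu2024upper} for $d$-rectangular linear models, and by \citet{ghosh2025} for general function classes. Their benchmark is the best worst-case value. Ours is the optimal value of the actual target.

\paragraph{Learning with an Imperfect Simulator}
Alternating between an inaccurate model and a few real trials goes back at least to \citet{abbeel2006}. \citet{jiang2018} repairs a model that is wrong on few state-action pairs. \citet{qu2024} show that stationary tabular MDPs need $\Omega(H^3|\cS||\cA|/\epsilon^2)$ target samples once $\rho\ge48\epsilon/H^2$, as many as without a source. The closest positive result is that of \citet{wagenmaker2024}, who transfer exploratory policies once and allow unknown target features. They assume reachability and a gap that is polynomially small in the dimension. They ask whether their condition on the gap is necessary, and what simulator resets would add. We address both questions for known features, with deployments as the cost. \citet{parikh2026} use a misspecified simulator to choose infrequent real experiments.

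\paragraph{Deployment-Efficient RL}
For linear MDPs without a simulator and $N$ episodes per deployment, \citet{huang2022} prove that $\Omega(H/\lceil\log_d(NH)\rceil)$ deployments are needed. They and \citet{qiao2023} attain $H$ deployments under reachability, and \citet{zhang2025} remove that assumption. We borrow several tools from this area. Greedy exploration with covariances estimated by entrywise policy evaluation, together with rounding, is due to \citet{huang2022}. Clipped outer products appear in \citet{zhang2021}, and coverage at dyadic scales in \citet{wagenmaker2022}. Known sets, truncation at poorly visited pairs and action elimination come from \citet{kearns2002}, \citet{qiao2022} and \citet{evendar2006}.

\section{Preliminary}

The source and the target share a measurable state space $\cS$, a finite action space $\cA$, a horizon $H$, an initial state $s_1$ and known rewards $r_h(s,a)\in[0,1]$. Their kernels are $P^0=\{P_h^0\}$ and $P=\{P_h\}$. Policies choose from known nonempty sets $\cA_h(s)\subseteq\cA$, and ties are broken in a fixed order. We write $x=(s,a)$ and $[\PP_hV](x)=\int V\,dP_h(\cdot|x)$, and define $\PP_h^0$ likewise. The symbols $V_h^\pi$, $V_h^\star$, $Q_h^\star$ and $\EE_\pi$ always refer to the target.

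\begin{assumption}\label{ass:linear}
There is a known map $\phi:\cS\times\cA\to\mathbb R^d$ with $\|\phi\|_2\le1$ such that, for every $h$ and every measurable $V:\cS\to[-1,1]$, each of $\PP_hV$ and $\PP_h^0V$ equals $\phi^\top w$ for some $w$ with $\|w\|_2\le\sqrt d$.
\end{assumption}

The shift at step $h$ and the total shift, both unknown to the agent, are
\[
\rho_h=\sup_x\TV\big(P_h(\cdot|x),P_h^0(\cdot|x)\big),\qquad R=\textstyle\sum_{h=1}^H\rho_h .
\]
In the $d$-rectangular model of \citet{liu2024upper}, $\phi(x)$ lies in the simplex and $P_h^0=\sum_i\phi_i\mu^0_{h,i}$ for probability measures $\mu^0_{h,i}$. We write $P\in\mathcal U^\rho(P^0)$ if $P_h=\sum_i\phi_i\mu_{h,i}$ with $\TV(\mu_{h,i},\mu_{h,i}^0)\le\rho$. Then Assumption~\ref{ass:linear} holds and $R\le\rho H$. The value of a policy varies by at most $\rho H^2$ over this set, which gives the guarantee for the robust policy quoted above. A \emph{fail state} is an absorbing state with zero reward.

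\begin{definition}[Deployment]
In one deployment the agent fixes a policy and a number of episodes, runs them in the target, and then receives the trajectories. We denote the number of deployments by $D$. Our algorithm deploys mixtures of deterministic Markov policies, with the component drawn at the start of each episode. Our lower bounds allow any list of history-dependent policies fixed before the deployment.
\end{definition}

A policy $\pi$ is $\epsilon$-optimal if $V_1^\star(s_1)-V_1^\pi(s_1)\le\epsilon$. If $\pi^k$ is used in target episode $k$, then $\mathrm{AveSubopt}(K)=\frac1K\sum_{k=1}^K[V_1^\star(s_1)-V_1^{\pi^k}(s_1)]$. For the lower bounds we assume
\begin{equation}\label{eq:regime}
H\ge4,\qquad\rho\in(0,1],\qquad0<\epsilon\le\min\{H,\rho H^2\}/64,\qquad N\ge8H/\epsilon .
\end{equation}
We call an algorithm \emph{successful} if it uses at most $N$ target episodes and returns an $\epsilon$-optimal policy with probability at least $1/2$, for every source with $d$-dimensional simplex features and a fail state, and every $P\in\mathcal U^\rho(P^0)$.

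The form of access to the source matters, because the target can enter states that the source never visits. This is the support shift identified by \citet{lu2024}.

\begin{proposition}[Hardness result]\label{prop:hard}
Assume \eqref{eq:regime} and $N\ge d\ge(4H/\rho)^8$. If a successful algorithm observes the source only through episodes from $s_1$, however many, then $D+1=\Omega(H\log d/\log N)$.
\end{proposition}

We therefore let the agent evaluate one-step expectations in the source.

\begin{definition}[Source oracle]
Given $h$, a function $V:\cS\to[-1,1]$ and a tolerance $\tau>0$, the oracle returns $w$ with $\|w\|_2\le2\sqrt d$ and $\sup_x|\phi(x)^\top w-[\PP_h^0V](x)|\le\tau$.
\end{definition}

In the $d$-rectangular model, averaging $V$ over $\tO(\tau^{-2})$ draws from each $\mu^0_{h,i}$ implements a call with high probability. If the source satisfies the coverage condition $\EE[\phi\phi^\top]\succeq(c/d)I$ of \citet{liu2024upper}, least squares on polynomially many source episodes does so as well.

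\section{Algorithm Design}

\algname\ is given in Algorithm~\ref{alg:patch}. Its inputs are $\alpha\in(0,1]$ and $\delta\in(0,1)$. With $C$ a sufficiently large absolute constant and $\iota=\log(4dH/(\alpha\delta))$, set
\begin{equation}\label{eq:param}
\begin{gathered}
m=Cd\iota,\quad\beta=C\sqrt{d^3\iota},\quad\gamma=\frac{2^{-15}}{mH},\quad\xi=\frac{\gamma}{6\beta},\quad\zeta=\alpha\xi,\quad\Delta_0=2H\gamma\alpha,\\
L=\Big\lceil\log_2\frac{16}\alpha\Big\rceil,\quad\eta=\frac1{\log m},\quad T=\Big\lceil\frac m{\eta\Delta_0}\Big\rceil,\quad n=\Big\lceil\frac{CHd\iota^32^L}{\xi^2\Delta_0}\Big\rceil=\tO\Big(\frac{d^7H^3}{\alpha^2}\Big).
\end{gathered}
\end{equation}
The algorithm keeps a \emph{frontier} $\bar h$. Steps $h<\bar h$ are \emph{sealed} and the others are \emph{open}. For each step it keeps a set $\cD_h$ of target transitions $(x,s')$, and defines
\[
\Lambda_h=I+\sum_{\cD_h}\phi(x)\phi(x)^\top,\qquad z_h(x)=\|\phi(x)\|_{\Lambda_h^{-1}},\qquad\hat w_h(V)=\Lambda_h^{-1}\sum_{\cD_h}\phi(x)V(s').
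\]

\subsection{Planning in a Patched Simulator}

Let $\rd$ round every entry of an array toward zero to a multiple of $\zeta/d^2$. The \emph{known set} at step $h$ is $\cK_h=\{x:\|\rd(\Lambda_h^{-1/2})\phi(x)\|_2\le2\xi\}$. For $A\succ0$, define the clipped outer product and its trace by
\[
\Psi(y)=\frac{yy^\top}{1+\|y\|_2^2},\qquad F_A(x)=\Psi\big(A^{-1/2}\phi(x)\big),\qquad b_A(x)=\tr F_A(x)=\frac{\|\phi(x)\|^2_{A^{-1}}}{1+\|\phi(x)\|^2_{A^{-1}}}.
\]
The matrices $\Psi(y)$ lie in $\cB=\{X\succeq0:\tr X\le1\}$. For a symmetric matrix $X$ with positive part $X_+$, let $\Proj(X)=X_+/\max\{1,\tr X_+\}\in\cB$.

The subroutine $\plan(h,A)$ seeks a policy that maximizes $b_A$ at step $h$. It runs backward induction with values in $\cB$, starting from $\bQ_h(x)=\Psi(\rd(A^{-1/2})\phi(x))$. For $t\le h$ it sets $\pi_t(s)=\argmax_{a\in\cA_t(s)}\tr\bQ_t(s,a)$ and $\bV_t(s)=\bQ_t(s,\pi_t(s))$, where for $t<h$
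\begin{equation}\label{eq:backup}
\bQ_t(x)=\begin{cases}
\Proj\big(\phi(x)^\top\rd(\hat w_t(\bV_{t+1}))\big)&\text{if }x\in\cK_t,\\
\Proj\big(\phi(x)^\top\rd(w_t^0(\bV_{t+1}))\big)&\text{if $x\notin\cK_t$ and $t$ is open},\\
0&\text{if $x\notin\cK_t$ and $t$ is sealed}.
\end{cases}
\end{equation}
Here $w_t^0$ is the source oracle with tolerance $\zeta/d^2$. Both $\hat w_t$ and $w_t^0$ act on each upper triangular entry, and the results are extended symmetrically. The subroutine returns $X=\bV_1(s_1)$ and the policy $\pi$, which takes the first available action after step $h$.

\subsection{Imagined Exploration and Sealing}

For $l=0,\dots,L$, let $B_{h,l}=4^{-l}\xi^2\Lambda_h$, and let $X_{h,l}$ be the matrix returned by $\plan(h,B_{h,l})$. The remaining uncertainty at step $h$ is estimated by
\[
\hat v_h=2^{-L}+4\textstyle\sum_{l=0}^L2^{-l}\tr X_{h,l}.
\]
The frontier step is sealed once this estimate is small. After exploration, the algorithm sets $\overline V_{H+1}=\underline V_{H+1}=0$ and computes
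\begin{equation}\label{eq:final}
\overline Q_h=\big[r_h+\phi^\top\hat w_h(\overline V_{h+1})+H\beta z_h\big]_{[0,H]},\qquad
\underline Q_h=\big[r_h+\phi^\top\hat w_h(\underline V_{h+1})-H\beta z_h\big]_{[0,H]},
\end{equation}
where $\overline V_h$ and $\underline V_h$ are the corresponding maxima over $\cA_h(s)$.

\begin{algorithm}[t]
\caption{Planning in A Target-Corrected Hybrid (\algname)}\label{alg:patch}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} parameters \eqref{eq:param}, $\bar h\leftarrow1$, and $\cD_h\leftarrow\emptyset$ for all $h$
\FOR{round $j=1,\dots,H+1$}
\STATE While $\bar h\le H$ and $\hat v_{\bar h}\le\alpha/2$, set $\bar h\leftarrow\bar h+1$\label{line:seal}
\STATE If $\bar h=H+1$ or $j=H+1$, exit the loop
\FOR{each open step $h$ and each scale $l=0,\dots,L$}
\STATE $A\leftarrow B_{h,l}$
\FOR{$i=1,\dots,T$}
\STATE $(\pi^{h,l,i},X)\leftarrow\plan(h,A)$, then $A\leftarrow A+\eta A^{1/2}XA^{1/2}$\label{line:imagine}
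\ENDFOR
\ENDFOR
\STATE Deploy for $n$ episodes the mixture of the $\pi^{h,l,i}$ with weights proportional to $1/i$
\STATE For each open $h$, add the $n$ transitions at step $h$ to $\cD_h$
\ENDFOR
\STATE Compute \eqref{eq:final} and return the policy $\hat\pi$ that is greedy for $\underline Q$
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Interpretation}

\begin{remark}
The source enters \eqref{eq:backup} only outside the known sets. Its error at step $t$ therefore costs $\rho_t$ times the uncertainty remaining at that step. Better exploration improves the patched simulator, which in turn improves exploration. The resulting recursion resembles Picard iteration and the parareal method \citep{lions2001}, with the source as the coarse solver. It explains the factorial in \eqref{eq:poisson} below.
\end{remark}

\begin{remark}
Clipping in Line~\ref{line:imagine} limits the information in one imagined sample to one unit, so a TV error of $\Delta$ changes the expected information by $\cO(\Delta)$. The weights $1/i$ give enough real data to every prefix of the imagined run. The analysis chooses a prefix according to the true shift, which is why the algorithm need not know the shift. The $L+1$ scales yield the rate $1/\epsilon^2$.
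\end{remark}

\begin{remark}
All steps before the frontier are sealed, so Line~\ref{line:seal} never consults the source. Neither does \eqref{eq:final}. A poor simulator can cost deployments, but it cannot spoil the output.
\end{remark}

\section{Theoretical Analysis}

\begin{theorem}\label{thm:pac}
Under Assumption~\ref{ass:linear}, let $\epsilon\in(0,1]$ and run \algname\ with $\alpha=\epsilon/H^2$. Each deployment has $\tO(d^7H^7/\epsilon^2)$ episodes. With probability at least $1-\delta$, the policy $\hat\pi$ is $\epsilon$-optimal in the target and
\begin{equation}\label{eq:main}
D\le\min\Big\{H,\ \cO\big(R\log^2m+\log m\cdot\log(2H/\epsilon)\big)\Big\},\qquad m=\cO\Big(d\log\frac{4dH}{\epsilon\delta}\Big).
\end{equation}
On the same event, $D\le kg$ for all positive integers $k\le\log m$ and $g$ such that
\begin{equation}\label{eq:poisson}
\frac1{g!}\Big(1664\,k\,m^{1/k}\,(R+1/m)\Big)^g\le\frac\alpha{36}.
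\end{equation}
\end{theorem}

\begin{theorem}\label{thm:regret}
Under Assumption~\ref{ass:linear}, for every $K\ge2$, a phased version of \algname\ satisfies, with probability at least $1-\delta$,
\[
\mathrm{AveSubopt}(K)=\tO\big(d^{7/2}H^5/\sqrt K\big)\qquad\text{and}\qquad D=\tO(1+R).
\]
\end{theorem}

\begin{remark}
For $P\in\mathcal U^\rho(P^0)$ both theorems give $\tO(1+\rho H)$ deployments. This is polylogarithmic when $\rho\le1/H$. For $\rho=H^{-1/2}$ it is $\tO(\sqrt H)$, although the robust guarantee is then vacuous. \algname\ makes $\cO(H^2LT)$ calls to \plan, each with $\cO(Hd^2)$ regressions and oracle calls. Its total work is therefore polynomial in $d,H,|\cA|,1/\alpha$ and $\log(1/\delta)$.
\end{remark}

\begin{remark}
The $\cO(dH\log(1+H^2K))$ switches of \citet{liu2024upper} are between deterministic policies in the source, so they are not directly comparable with $D$. The proper baseline is the $\widetilde\Omega(H)$ bound of \citet{huang2022}, which allows mixtures.
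\end{remark}

We next show that the dependence on $\rho H$ is optimal, even if the source is known exactly.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:regime}. Let $G$ be the largest integer with $\Pr[\mathrm{Bin}(\lfloor H/4\rfloor,\rho)\ge G]\ge4\epsilon/H$. Then $G=\Omega(1+\rho H)$. Every successful algorithm that is given $P^0$ and uses at most $D$ deployments satisfies the following.
\begin{enumerate}[label=(\alph*),nosep]
\item If $d\ge4$, then $D+1=\Omega(\rho H/\log N)$.
\item If $N\ge d\ge(4H/\rho)^8$, then
\[
D+1=\Omega\bigg(\frac{\log d}{\log N}\cdot\min\Big\{H,\ \frac{G\log d}{\log(\rho^{-1}\log d)}\Big\}\bigg).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Accuracy $\min\{H,\rho H^2\}$ needs no deployment. Improving it by a factor of $64$ needs $\widetilde\Omega(\rho H)$ deployments. Any polynomially small accuracy then costs only logarithmic factors more.
\end{remark}

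\section{Discussion on the Tightness of the Upper and Lower Bounds}

Assume the conditions on $H,\rho,\epsilon$ in \eqref{eq:regime}, and let $d\ge\max\{(4H/\rho)^8,8H/\epsilon\}$. Take $N=d^c$, where the absolute constant $c$ is large enough to accommodate Theorem~\ref{thm:pac} with $\delta=1/2$. Let $D^\star$ be the least number of deployments of a successful algorithm with the source oracle. For accurate simulators, even the logarithms in our bounds are the right ones.

\begin{corollary}\label{cor:exact}
If in addition $\rho\le H^{-3}$, then
\[
D^\star+1=\Theta\bigg(\min\Big\{H,\ \frac{\log d\cdot\log(H/\epsilon)}{\log^2(1/\rho)}\Big\}\bigg).
\]
\end{corollary}

The factor $\log(H/\epsilon)/\log(1/\rho)$ counts the departures from the source that can matter within one episode. The factor $\log d/\log(1/\rho)$ is the number of deployments needed to locate each of them.

Table~\ref{tab:summary} summarizes the bounds. Two gaps remain. For $\rho H\ge1$ the bounds differ by a factor of at most $\cO(\log d\cdot\log(\rho^{-1}\log d))$. Also, the numbers of episodes have the optimal exponent in $\epsilon$, but their exponents in $d$ and $H$ are far above those of fully adaptive algorithms.

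\begin{table}[h]
\centering
\caption{Number of target deployments with $\mathrm{poly}(d)$ episodes, in the regime of this section.}\label{tab:summary}
\begin{tabular}{lcc}
\hline
Access to the source&Upper bound&Lower bound\\\hline
None, or episodes only&$H$&$\Omega(H)$\\
Oracle, $\rho H\ge1$&$\cO(\min\{H,\rho H\log^2d\})$&$\Omega\big(\min\big\{H,\frac{\rho H\log d}{\log(\rho^{-1}\log d)}\big\}\big)$\\
Oracle, $\rho\le H^{-3}$&\multicolumn{2}{c}{$\Theta\big(\min\{H,\log d\cdot\log(H/\epsilon)/\log^2(1/\rho)\}\big)$}\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

In linear MDPs, a simulator with TV error $\rho$ reduces the number of target deployments from $\widetilde\Theta(H)$ to $\widetilde\Theta(1+\rho H)$, although it saves no target episodes in the worst case. The gain does not require $\rho$ to be polynomially small in $d$. It does require returning to the simulator logarithmically many times, and querying it beyond its own trajectories. Whether the same number of deployments is compatible with minimax optimal sample complexity remains open.

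\appendix

\section{Proof of the Upper Bounds}

\subsection{Technical Lemmas}

At any moment of the algorithm, let $p_h^\pi$ be the law of $x_h$ in the target under a Markov policy $\pi$, restricted to the event that $x_t\in\cK_t$ for all sealed $t<h$. This is a sub-probability measure, and $p_h^\pi[f]$ denotes the integral of $f$. Define
\[
U_h(A)=\sup_\pi p_h^\pi[b_A],\qquad v_h=2^{-L}+4\sum_{l=0}^L2^{-l}U_h(B_{h,l}),\qquad\chi_h=\min\{1,z_h/\xi\},\qquad\sigma_h=\gamma+2\rho_h .
\]
The data of a sealed step never change, and each $\Lambda_h$ only grows. Hence $p_h^\pi$ and $v_h$ are nonincreasing over time.

Rounding changes $\Lambda_h^{-1/2}\phi$ by at most $\zeta\le\xi$, so $\{z_h\le\xi\}\subseteq\cK_h\subseteq\{z_h\le3\xi\}$. It follows that
\begin{equation}\label{eq:known}
\chi_h=1\ \text{outside }\cK_h,\qquad z_h\le3\xi\chi_h\ \text{on }\cK_h .
\end{equation}
Also, $b_{B_{h,l}}\ge1/2$ wherever $z_h\ge2^{-l}\xi$. Considering the smallest such $l\le L$, if there is one, gives $\chi_h\le2^{-L}+4\sum_l2^{-l}b_{B_{h,l}}$. Therefore
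\begin{equation}\label{eq:chi}
\sup_\pi p_h^\pi[\chi_h]\le v_h\le9 .
\end{equation}

\begin{lemma}[Good event]\label{lem:good}
With probability at least $1-\delta$, the following event $\cE$ holds.
\begin{enumerate}[label=(E\arabic*),nosep]
\item In every call to \plan, $\|\phi^\top\hat w_t(\bV_{t+1})-\PP_t\bV_{t+1}\|_1\le\beta z_t$ pointwise for all $t$.
\item $|\phi^\top\hat w_h(V)-\PP_hV|\le H\beta z_h$ pointwise for all $h$ and $V\in\{\overline V_{h+1},\underline V_{h+1}\}$.
\item After every deployment, for every step $h$ that was open, every $l$ and every $T'\le T$, the updated function $z_h$ satisfies $\sum_{i\le T'}\EE_{\pi^{h,l,i}}[z_h(x_h)^2]\le T'2^{-L}\xi^2\Delta_0$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Planning error]\label{lem:plan}
On $\cE$, every sealed step has $v_t\le\alpha$. If a step is open after Line~\ref{line:seal}, then $v_{\bar h}>\alpha/4$. Moreover, every call $(\pi,X)=\plan(h,A)$ satisfies
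\[
\tr X\ge U_h(A)-\Delta,\qquad\|X-p_h^\pi[F_A]\|_1\le\Delta,\qquad\text{where }\Delta=\Delta_0+\sum_{\bar h\le t<h}\sigma_tv_t .
\]
\end{lemma}

The next lemma is the main step. It does not involve an MDP.

\begin{lemma}[Transfer lemma]\label{lem:transfer}
Let $k\ge1$ be an integer, $0<\eta\le1/k$, $\Delta>0$, $m\ge1$ and $T\ge m/(\eta\Delta)$. For each $\pi$ in some set, let $p^\pi_{(1)}\ge\dots\ge p^\pi_{(k+1)}$ be sub-probability measures, and put $U_{(j)}(A)=\sup_\pi p^\pi_{(j)}[b_A]$. Let $0\prec B_1\preceq\dots\preceq B_{k+1}$ satisfy $\log\det(I+B_1^{-1}/\Delta)\le m$. For $j\in[k]$ and $i\in[T]$, let $X_{j,i}\succeq0$ and
\[
A_{j,0}=B_j,\qquad A_{j,i}=A_{j,i-1}+\eta A_{j,i-1}^{1/2}X_{j,i}A_{j,i-1}^{1/2}.
\]
Suppose there are $\pi_{j,i}$ such that, for all $j\in[k]$ and $i,T'\in[T]$,
\begin{enumerate}[label=(\roman*),nosep]
\item $\tr X_{j,i}\ge U_{(j)}(A_{j,i-1})-\Delta$;
\item $\|X_{j,i}-p_{(j)}^{\pi_{j,i}}[F_{A_{j,i-1}}]\|_1\le\Delta$;
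\item $\sum_{i\le T'}p_{(j)}^{\pi_{j,i}}[b_{B_{j+1}}]\le T'\Delta$.
\end{enumerate}
Then $U_{(k+1)}(B_{k+1})\le52\,k\,m^{1/k}\Delta$.
\end{lemma}

\begin{lemma}[Number of rounds]\label{lem:rounds}
On $\cE$, \algname\ ends with all steps sealed and $D\le H$. Moreover, $D\le kg$ whenever $k\le\log m$ and \eqref{eq:poisson} holds. In particular, $D=\cO(R\log^2m+\log m\cdot\log(2/\alpha))$.
\end{lemma}

\begin{lemma}[Value guarantee]\label{lem:value}
On $\cE$, the policy $\hat\pi$ is $H^2\alpha$-optimal. The sets $\cA_h'(s)=\{a\in\cA_h(s):\overline Q_h(s,a)\ge\underline V_h(s)\}$ contain all optimal actions, and every Markov policy that uses only these sets is $2H^3\alpha$-optimal.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:pac}}
Apply Lemmas~\ref{lem:good}, \ref{lem:rounds} and~\ref{lem:value} with $\alpha=\epsilon/H^2$. By \eqref{eq:param}, $n=\tO(d^7H^7/\epsilon^2)$.\qed

\subsection{Proof of Theorem~\ref{thm:regret}}
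Let $J=\lceil\log_2K\rceil$. In phase $i\in[J]$, run \algname\ on fresh data with $\alpha=2^{-i}$ and confidence parameter $\delta/J$, then replace each $\cA_h(s)$ by $\cA_h'(s)$. After phase $J$, deploy any remaining policy. Stop when $K$ episodes have been used.

The action sets of a phase are fixed given the earlier phases. Hence $\cE$ holds in every phase with probability at least $1-\delta$. By Lemma~\ref{lem:value}, the optimal values never change, and every policy deployed in phase $i$ is $4H^32^{-i}$-optimal; for $i=1$ this is trivial. The final policy is $(2H^3/K)$-optimal. Phase $i$ has at most $\min\{K,N_04^i\}\le2^i\sqrt{N_0K}$ episodes, where $N_0=\tO(d^7H^4)$. Thus
\[
K\cdot\mathrm{AveSubopt}(K)\le4JH^3\sqrt{N_0K}+2H^3 .
\]
By Lemma~\ref{lem:rounds}, each of the $J$ phases uses $\tO(1+R)$ deployments.\qed

\section{Proof of the Technical Lemmas}

Each of $\beta,1/\xi,1/\zeta,1/\Delta_0,2^L,T$ and $n$ has logarithm $\cO(\iota\log C)$, with an absolute implied constant. We use this fact whenever we take $C$ large.

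\subsection{Proof of Lemma~\ref{lem:good}}
Let $|f|\le1$ and $\PP_tf=\phi^\top w$ with $\|w\|_2\le\sqrt d$. Put $e_f=\sum_{\cD_t}\phi(x)(f(s')-[\PP_tf](x))$. Then $\hat w_t(f)-w=\Lambda_t^{-1}(e_f-w)$, so
\begin{equation}\label{eq:ridge}
|\phi^\top\hat w_t(f)-\PP_tf|\le\big(\|e_f\|_{\Lambda_t^{-1}}+\sqrt d\big)z_t .
\end{equation}
The set $\cD_t$ is always an initial segment, of length at most $Hn$, of the transitions observed at step $t$. Hence Lemma~\ref{lem:jin} applies to $e_f$.

\paragraph{Event (E1).}
A function $\bV_{t+1}$ is determined by its type (terminal, open or sealed), one rounded $d\times d$ matrix and at most two rounded $d\times d\times d$ arrays. Their entries are bounded by $\max\{2^L/\xi,Hn,2\sqrt d\}$. So $\bV_{t+1}$ lies in a fixed finite class of log-cardinality $\cO(d^3\iota\log C)$.

Take a $1/2$-net $\mathcal N$ of the symmetric matrices of operator norm at most one, with $|\mathcal N|\le5^{d^2}$. Then $\|Y\|_1\le2\max_{M\in\mathcal N}\tr(MY)$ for symmetric $Y$. The functions $f=\tr(M\bV_{t+1})$ are bounded by one, and $\hat w_t$ is linear. Apply Lemma~\ref{lem:jin} to this finite class with $\varepsilon=0$ and failure probability $\delta/(3H)$. By \eqref{eq:ridge}, the error in (E1) is $\cO(\sqrt{d^3\iota\log C})z_t\le\beta z_t$.

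\paragraph{Event (E2).}
The functions $\overline V_h$ and $\underline V_h$ have the form $\max_{a\in\cA_h(s)}[r_h+\phi^\top w\pm H\beta\|\Gamma\phi\|_2]_{[0,H]}$ with $\|w\|_2\le H^2n$ and $\|\Gamma\|_F\le\sqrt d$. This expression is $1$-Lipschitz in $w$ and $H\beta$-Lipschitz in $\Gamma$. After division by $H$, the class has a $1/(Hn)$-cover of log-cardinality $\cO(d^2\iota\log C)$. Lemma~\ref{lem:jin} and \eqref{eq:ridge} give (E2), with total failure probability $\delta/3$.

\paragraph{Event (E3).}
Fix a round and an open step $h$, and condition on the past. The new features $\phi_1,\dots,\phi_n$ are i.i.d.\ under the deployed mixture $\nu$. Let $Y_i\in[0,1]$ be the squared norm of $\phi_i$ in the inverse of $\Lambda_h+\sum_{i'<i}\phi_{i'}\phi_{i'}^\top$. The determinant identity gives $\sum_iY_i\le2\sum_i\log(1+Y_i)\le2d\log(1+n)$.

Let $\bar Y_i$ be the conditional mean of $Y_i$ given the earlier features. Since $e^{-y}\le1-y/2$ on $[0,1]$, the variable $\exp\sum_i(\bar Y_i/2-Y_i)$ has mean at most one. Each $\bar Y_i$ is at least $\EE_\nu[z_h^2]$ for the updated $z_h$. By Markov's inequality, with probability at least $1-\delta/(3H^2)$,
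\[
n\,\EE_\nu[z_h^2]\le4d\log(1+n)+2\log(3H^2/\delta).
\]
Each $\pi^{h,l,i}$ with $i\le T'$ has weight at least $[H(L+1)(1+\log T)T']^{-1}$ in $\nu$. The sum in (E3) is therefore at most $T'\cdot\cO(Hd\iota^3\log^3C)/n\le T'2^{-L}\xi^2\Delta_0$. A union bound over at most $H$ rounds and $H$ steps finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:plan}}
We first record a property of $\Proj$. Let $X=X_+-X_-$ be symmetric, with spectral projections $\Pi_+$ and $\Pi_-$, and let $Y\in\cB$. Testing $X-Y$ against $-\Pi_-$ and against $\Pi_+-\Pi_-$ gives
\[
\|X-Y\|_1\ge\tr X_-+(\tr X_+-1)_+=\|X-\Proj X\|_1 .
\]
Hence $\|\Proj X-Y\|_1\le2\|X-Y\|_1$.

Let $\mathcal T_t\bV$ equal $\PP_t\bV$, except that it vanishes outside $\cK_t$ when $t$ is sealed. Then $p_t^{\pi'}[\mathcal T_t\bV]=p_{t+1}^{\pi'}[\bV]$ for every policy $\pi'$. Define the residuals $E_h=\bQ_h-F_A$ and $E_t=\bQ_t-\mathcal T_t\bV_{t+1}$ for $t<h$.

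The map $y\mapsto y/\sqrt{1+\|y\|_2^2}$ is $1$-Lipschitz and bounded by one, so $\|E_h\|_1\le2\zeta$. In \eqref{eq:backup}, rounding and the oracle tolerance each contribute at most $\zeta$ in nuclear norm. For $t<h$, \eqref{eq:known} gives three cases.
\begin{itemize}[nosep]
\item On $\cK_t$, (E1) gives $\|E_t\|_1\le2(\beta z_t+\zeta)\le\gamma\chi_t+2\zeta$.
\item Outside $\cK_t$ with $t$ open, $\|E_t\|_1\le4\zeta+\|(\PP_t^0-\PP_t)\bV_{t+1}\|_1\le4\zeta+2\rho_t\chi_t$.
\item Outside $\cK_t$ with $t$ sealed, $E_t=0$.
\end{itemize}
Assume inductively that the steps sealed so far have $v_t\le\alpha$. By \eqref{eq:chi} and $4\zeta\le\gamma\alpha$, every $\pi'$ satisfies
\[
\sum_{t\le h}p_t^{\pi'}\big[\|E_t\|_1\big]\le4H\zeta+H\gamma\alpha+\sum_{\bar h\le t<h}\sigma_tv_t\le\Delta .
\]
Telescoping along the returned policy gives $X-p_h^\pi[F_A]=\sum_{t\le h}p_t^\pi[E_t]$. Since $\tr\bV_t(s)\ge\tr\bQ_t(s,a)$ for every available $a$, telescoping along any $\pi'$ gives $\tr X-p_h^{\pi'}[b_A]\ge\sum_{t\le h}p_t^{\pi'}[\tr E_t]$. This proves both inequalities.

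They imply $|\tr X-U_h(A)|\le\Delta$. At the frontier $\Delta=\Delta_0$, so $|\hat v_{\bar h}-v_{\bar h}|\le8\Delta_0\le\alpha/4$. A step that passes the test in Line~\ref{line:seal} thus has $v_{\bar h}\le\alpha$, which completes the induction. A step that fails it has $v_{\bar h}>\alpha/4$.\qed

\subsection{Proof of Lemma~\ref{lem:transfer}}
We may assume $\Delta\le1/2$, since $U_{(k+1)}\le1$. Write $Z_{j,i}=A_{j,i}-B_j$ for the imagined data of round $j$.

\paragraph{Step 1: information of imagined data over another base.}
We claim that for every $W\succeq B_j$ and $T'\le T$,
\begin{equation}\label{eq:info}
\log\frac{\det(W+Z_{j,T'})}{\det W}\le\eta\sum_{i\le T'}\big(p_{(j)}^{\pi_{j,i}}[b_W]+\Delta\big).
\end{equation}
Fix $i$, and put $A=A_{j,i-1}$, $W'=W+Z_{j,i-1}$ and $M=A^{1/2}W'^{-1}A^{1/2}$. Since $W'\succeq A$, we have $0\preceq M\preceq I$. By concavity, the $i$-th increment of the log-determinant is at most $\eta\tr(MX_{j,i})$. By (ii), $\tr(MX_{j,i})\le p_{(j)}^{\pi_{j,i}}[\tr(MF_A)]+\Delta$. Finally,
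\[
\tr(MF_A)=\frac{\|\phi\|^2_{W'^{-1}}}{1+\|\phi\|^2_{A^{-1}}}\le b_{W'}\le b_W .
\]
Summing over $i$ proves \eqref{eq:info}.

\paragraph{Step 2: the imagined part shrinks.}
Let $\theta=m^{1/k}$ and $m_j=m\theta^{1-j}$, so that $m_{k+1}=1$. For $j\in[k]$, define
\[
T_j=\Big\lfloor\frac{m_{j+1}}{2\eta\Delta}\Big\rfloor\in\Big[\frac{m_{j+1}}{4\eta\Delta},\,T\Big],\qquad W_1=B_1+I/\Delta,\qquad W_{j+1}=B_{j+1}+Z_{j,T_j}.
\]
Then $W_j\succeq B_j$, and
\begin{equation}\label{eq:size}
\log(\det W_j/\det B_j)\le m_j\qquad\text{for all }j\le k+1 .
\end{equation}
For $j=1$ this is an assumption. For index $j+1$, apply \eqref{eq:info} with $W=B_{j+1}$ and use (iii), which gives the bound $2\eta T_j\Delta\le m_{j+1}$.

\paragraph{Step 3: the quality degrades slowly.}
Let $\tau_j=U_{(j)}(W_j)$. Since $W_1\succeq I/\Delta$, we have $\tau_1\le\Delta$. For $i\le T_j$ we have $A_{j,i-1}\preceq W_{j+1}$, and also $U_{(j)}\ge U_{(j+1)}$. So (i) gives $\tr X_{j,i}\ge y:=(\tau_{j+1}-\Delta)_+$, where $y\le1$. Therefore
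\[
\log\det(I+\eta X_{j,i})\ge\log(1+\eta y)\ge\eta y/(1+\eta).
\]
Sum over $i\le T_j$, then use \eqref{eq:size} and \eqref{eq:info} with $W=W_j$:
\[
\frac{\eta T_jy}{1+\eta}\le\log\frac{\det(B_j+Z_{j,T_j})}{\det B_j}\le\log\frac{\det(W_j+Z_{j,T_j})}{\det B_j}\le m_j+\eta T_j(\tau_j+\Delta).
\]
Since $m_j/(\eta T_j)\le4\theta\Delta$, this yields $\tau_{j+1}\le(1+\eta)(\tau_j+6\theta\Delta)$. As $(1+\eta)^k\le e$, we obtain $\tau_{k+1}\le7ek\theta\Delta$.

\paragraph{Step 4: removing the imagined part.}
The eigenvalues of $B_{k+1}^{-1}W_{k+1}$ are at least one, and by \eqref{eq:size} their product is at most $e$. Hence $W_{k+1}\preceq eB_{k+1}$ and $b_{B_{k+1}}\le e\,b_{W_{k+1}}$. We conclude that $U_{(k+1)}(B_{k+1})\le7e^2k\theta\Delta\le52k\theta\Delta$.\qed

\subsection{Proof of Lemma~\ref{lem:rounds}}
Let $v_{j,h}$ and $\bar h_j$ be the values after Line~\ref{line:seal} in round $j$. Call round $j$ \emph{live} if it is reached and $\bar h_j\le H$. Fix an integer $1\le k\le\log m$ and put $\kappa=416km^{1/k}$. Since $km^{1/k}$ decreases on $[1,\log m]$, we have $\kappa\le416m$.

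Suppose $h$ is open after Line~\ref{line:seal} in round $j+k$, and let $S=\sum_{\bar h_j\le t<h}\sigma_tv_{j,t}$. For each scale $l$, apply Lemma~\ref{lem:transfer} to the measures $p_h^\pi$ and the matrices $B_{h,l}$ of rounds $j,\dots,j+k$, with
\[
\Delta=S+\Delta_0+4^l2^{-L}\Delta_0 .
\]
Conditions (i) and (ii) follow from Lemma~\ref{lem:plan}, because the $v_t$ and the set of open steps only shrink. Condition (iii) follows from (E3) and $b_{B_{h,l}}\le4^lz_h^2/\xi^2$. The determinant condition holds because $d\log(1+4^L/(\xi^2\Delta_0))\le m$ for large $C$. Summing over scales gives
\begin{equation}\label{eq:recursion}
v_{j+k,h}\le2^{-L}+\kappa(2\Delta_0+S)\le\frac\alpha8+\kappa\sum_{\bar h_j\le t<h}\sigma_tv_{j,t}.
\end{equation}
The last step uses $2^{-L}\le\alpha/16$ and $2\kappa\Delta_0\le832\cdot2^{-14}\alpha\le\alpha/16$.

If two consecutive live rounds had the same frontier, \eqref{eq:recursion} with $k=1$ would give $v_{\bar h}\le\alpha/8$ in the second. This contradicts Lemma~\ref{lem:plan}. So $\bar h_j\ge j$, round $H+1$ is not live, and the algorithm ends with all steps sealed.

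Now define $\omega_{0,h}=9$ and $\omega_{g+1,h}=2\kappa\sum_{t<h}\sigma_t\omega_{g,t}$. These numbers are nondecreasing in $h$. We claim that if round $1+gk$ is live, then $v_{1+gk,h}\le\omega_{g,h}$ for all open $h$. For $g=0$ this is \eqref{eq:chi}. If it holds for $g$, then \eqref{eq:recursion} gives
\[
v_{1+(g+1)k,h}\le\alpha/8+\omega_{g+1,h}/2 .
\]
At the frontier the left side exceeds $\alpha/4$. Hence $\omega_{g+1,h}>\alpha/4$ there, and so at every open step. The claim for $g+1$ follows.

Thus round $1+gk$ can be live only if $\omega_{g,H}>\alpha/4$. Unrolling the definition and using $\sum_t\sigma_t\le2(R+1/m)$,
\[
\omega_{g,H}=9(2\kappa)^g\sum_{t_1<\dots<t_g<H}\sigma_{t_1}\cdots\sigma_{t_g}\le\frac{9\lambda^g}{g!},\qquad\lambda=1664km^{1/k}(R+1/m).
\]
So \eqref{eq:poisson} implies $D\le kg$. For the last statement take $k=\lfloor\log m\rfloor$, which gives $m^{1/k}\le e^2$ and $\lambda=\cO(R\log m+1)$. The choice $g=\lceil e^2\lambda+\log(36/\alpha)\rceil$ then gives $\lambda^g/g!\le(e\lambda/g)^g\le e^{-g}\le\alpha/36$.\qed

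\subsection{Proof of Lemma~\ref{lem:value}}
By (E2) and backward induction, $\underline Q_h\le Q_h^\star\le\overline Q_h$ and $\underline V_h\le V_h^{\hat\pi}$. Let $\psi_h(s)=\max_{a\in\cA_h(s)}(\overline Q_h-\underline Q_h)(s,a)$ and $\psi_{H+1}=0$. Then $\overline V_h-\underline V_h\le\psi_h\le H$. We claim that
\[
\overline Q_h-\underline Q_h\le H\chi_h+\mathbf 1_{\cK_h}\PP_h\psi_{h+1}.
\]
This is trivial where $\chi_h=1$. Elsewhere $x\in\cK_h$ and $z_h=\xi\chi_h$. There (E2) bounds the left side by $4H\beta z_h+\PP_h\psi_{h+1}$, and $4\beta\xi\le1$.

Fix $\pi$ and $h$. Let $\pi'$ follow $\pi$ before step $h$ and maximize $\overline Q_t-\underline Q_t$ from step $h$ on. All steps are sealed. By \eqref{eq:known}, the probability of leaving a known set before step $h$ is at most $\sum_{t<h}p_t^{\pi'}[\chi_t]$. Iterating the claim gives $p_h^{\pi'}[\psi_h]\le H\sum_{t\ge h}p_t^{\pi'}[\chi_t]$. With \eqref{eq:chi} and $v_t\le\alpha$,
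\[
\EE_\pi[\psi_h(s_h)]\le H\textstyle\sum_{t=1}^Hp_t^{\pi'}[\chi_t]\le H^2\alpha .
\]
Taking $h=1$ shows that $\hat\pi$ is $H^2\alpha$-optimal.

An optimal action has $\overline Q_h\ge V_h^\star\ge\underline V_h$, so it lies in $\cA_h'(s)$. Any $a\in\cA_h'(s)$ satisfies
\[
V_h^\star(s)-Q_h^\star(s,a)\le(\overline V_h-\underline V_h)(s)+(\overline Q_h-\underline Q_h)(s,a)\le2\psi_h(s).
\]
The last assertion now follows from $V_1^\star(s_1)-V_1^\pi(s_1)=\sum_h\EE_\pi[V_h^\star(s_h)-Q_h^\star(x_h)]$.\qed

\section{Proof of the Lower Bounds}

All our instances are tabular. We use one-hot features, padded to dimension $d$. A target then lies in $\mathcal U^\rho(P^0)$ as soon as each of its rows is within $\rho$ of the source row.

\subsection{Reduction to Combination Locks}

The next lemma is a round elimination argument of the kind used by \citet{huang2022}. Consider targets indexed by a secret $\theta\in\cA^M$. For each $i\in[M]$, specify a moment, possibly never reached, at which an episode \emph{passes} $i$. We call the family an \emph{$(M,p)$-lock} if the following hold.
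\begin{enumerate}[label=(L\arabic*),nosep]
\item The optimal value is at least $2\epsilon$, and reward is collected only after passing $1,\dots,M$.
\item An episode can be simulated from $\theta_1,\dots,\theta_i$ alone until it passes $i$, or to its end if it never does.
\item For $0\le i<i+b\le M$, fix a policy and $\theta_1,\dots,\theta_i$, and draw the other entries uniformly. Then an episode passes $i+b$ with probability at most $p^b$.
\end{enumerate}

\begin{lemma}\label{lem:lock}
Assume \eqref{eq:regime}. Suppose an algorithm learns about $\theta$ only from at most $N$ target episodes in at most $D$ deployments. If it returns an $\epsilon$-optimal policy with probability at least $1/2$ for every member of an $(M,p)$-lock, then $D+1>M/\lceil2\log N/\log(1/p)\rceil$.
\end{lemma}

\begin{proof}
Let $b=\lceil2\log N/\log(1/p)\rceil$, and suppose $(D+1)b\le M$. Draw $\theta$ uniformly. Treat one test episode of the returned policy as deployment $D+1$. By (L1), it collects reward with probability at least $\epsilon/(2H)$.

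Consider a modified run in which any episode of deployment $j$ is flagged and stopped when it passes $jb$, and in which the budgets $N$ and $D$ are enforced. By (L2), the size and the policies of deployment $j$ are independent of the entries of $\theta$ after $(j-1)b$. By (L3), each of its episodes is flagged with conditional probability at most $p^b\le N^{-2}$. So some episode is flagged with probability at most $(N+1)/N^2\le\epsilon/(4H)$.

Couple the two runs by using the same randomness. If no episode is flagged, they coincide and the test episode collects no reward. This is a contradiction.
\end{proof}

\subsection{Construction of Hard Instances}\label{app:construction}

Let $\mathsf B\sim\mathrm{Bin}(\lfloor H/4\rfloor,\rho)$. Since $\lfloor H/4\rfloor\ge H/8$,
\begin{equation}\label{eq:one}
\Pr[\mathsf B\ge1]\ge1-e^{-\rho H/8}\ge\min\{1,\rho H\}/16\ge4\epsilon/H .
\end{equation}
Together with Lemma~\ref{lem:median}, this gives $G\ge\max\{1,\lfloor\rho\lfloor H/4\rfloor\rfloor\}=\Omega(1+\rho H)$. Clearly $G\le H/4$.

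Assume $d\ge(4H/\rho)^8$. Let $q$ be the power of two in $[\rho^{-1}\log_2d,\,2\rho^{-1}\log_2d)$. Since $\log_2d\le8d^{1/8}$, we have $q\le d^{1/4}$. Put
\[
\ell_0=\big\lfloor\tfrac14\log_qd\big\rfloor\ge\tfrac18\log_qd,\qquad\ell=\min\{\ell_0,\lfloor H/(4G)\rfloor\},\qquad M=G\ell\ge\min\{G\ell_0,H/8\}.
\]
The actions are the polynomials of degree less than $\ell_0$ over $\FF_q$, so $d^{1/8}\le|\cA|\le d^{1/4}$. A pair $(u,a(u))$ with uniform $u\in\FF_q$ is the classical fingerprint of $a$ \citep{kushilevitz1997}. Two distinct actions agree at $u$ with probability at most $\ell_0/q\le\rho$.

The states are a fail state $s_f$, an absorbing goal with reward one, and the tuples $(g;y_1,\dots,y_i)$ with $g\in[G]$, $0\le i\le\ell$ and $y_j\in\FF_q^2$. Only the goal gives reward, and the initial state is $(1;\emptyset)$. The number of state-action pairs is at most $(2Gq^{2\ell}+2)|\cA|\le4Hd^{3/4}\le d$. We call a tuple a \emph{lock state} if $i<\ell$, and a \emph{waiting state} if $i=\ell$.

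\paragraph{The source.}
At a lock state, action $a$ appends a fresh fingerprint $(u,a(u))$ to the tuple. Waiting states are absorbing.

\paragraph{The target.}
Given $\theta\in\cA^M$, call $(g;y_1,\dots,y_i)$ \emph{clean} if each $y_j$ lies on the graph of $\theta_{(g-1)\ell+j}$. The target equals the source except in two places.
\begin{itemize}[nosep]
\item At a clean lock state, if $a\ne\theta_{(g-1)\ell+i+1}$, the outcomes that would be clean are redirected to $s_f$.
\item A clean waiting state moves with probability $\rho$ to $(g+1;\emptyset)$, or to the goal if $g=G$.
\end{itemize}
Each change moves mass at most $\rho$, so the target lies in $\mathcal U^\rho(P^0)$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part (a).}
Take two actions and two states, $s_1$ and $s_f$. Let $M=\lfloor H/2\rfloor$, and give reward one at $s_1$ in steps $h>M$. In the source, $s_1$ is absorbing. In the target, an action other than $\theta_h$ at step $h\le M$ leads to $s_f$ with probability $\rho$. An episode passes $i$ if it is still at $s_1$ after step $i$. The action at step $i$ is independent of a uniformly drawn $\theta_i$, so this is an $(M,1-\rho/2)$-lock. Lemma~\ref{lem:lock} gives the claim.

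\paragraph{Part (b).}
Use the instances of Appendix~\ref{app:construction}. An episode passes $i$ once its first $i$ actions at lock states have been $\theta_1,\dots,\theta_i$. We check that this is an $(M,1/|\cA|)$-lock.

The policy that plays $\theta$ spends at most $M\le H/4$ steps at lock states. With probability $\Pr[\mathsf B\ge G]\ge4\epsilon/H$, it leaves all $G$ waiting states within $\lfloor H/4\rfloor$ further steps, and then earns at least $H/2$. So its value is at least $2\epsilon$.

Suppose the first wrong action is the $i$-th. The next state is $s_f$, or it stores a fingerprint off the graph of $\theta_i$. From then on the episode follows the source, never leaves its block, and earns nothing. This proves (L1) and (L2). Given that an episode has passed $i-1$, its history up to and including the next lock action does not depend on $\theta_i$. This proves (L3).

Since $|\cA|\ge d^{1/8}$ and $N\ge d$, Lemma~\ref{lem:lock} gives $D+1>M\log d/(17\log N)$. Finally, $M\ge\min\{G\ell_0,H/8\}$ and $\ell_0=\Omega(\log d/\log(\rho^{-1}\log d))$.\qed

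\subsection{Proof of Proposition~\ref{prop:hard}}
Take $\lceil d^{1/8}\rceil$ actions, $M=\lfloor H/4\rfloor$, and states $s_1,y_1,\dots,y_M$, a goal and $s_f$. In both domains, action $\theta_i$ moves $y_i$ to $y_{i+1}$, where $y_{M+1}$ is the goal, and all other actions lead to $s_f$. The state $s_1$ is absorbing in the source, and moves to $y_1$ with probability $\rho$ in the target. Source episodes reveal nothing about $\theta$. By \eqref{eq:one} the optimal target value is at least $2\epsilon$, so the targets form an $(M,1/|\cA|)$-lock. Apply Lemma~\ref{lem:lock}.\qed

\subsection{Proof of Corollary~\ref{cor:exact}}
Write $\lambda=\log(1/\rho)$. The hypotheses give $\epsilon\le1$, $\log d\ge8\lambda$ and $\log(H/\epsilon)\ge2\lambda/3$. With $\delta=1/2$ they also give $m\ge d$ and $\log m=\Theta(\log d)$. If $\rho$ exceeds a small absolute constant, then $H=\cO(1)$ and both sides are $\Theta(1)$. So assume that $\rho$ is small.

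For the upper bound, let $k=\lceil6\log m/\lambda\rceil\le\log m$. If $k\ge H$, the bound $D\le H$ suffices. Otherwise, since $1/m\le\rho H$ and $\rho H^2\le\rho^{1/3}$,
\[
1664km^{1/k}(R+1/m)\le3328\,\rho H^2\rho^{-1/6}\le3328\,\rho^{1/6}\le\rho^{1/12}.
\]
Thus \eqref{eq:poisson} holds for some $g=\cO(\log(H/\epsilon)/\lambda)$, and we may stop \algname\ after $\min\{H,kg\}$ deployments.

For the lower bound, $\Pr[\mathsf B\ge g]\ge\rho^g$ for $g\le\lfloor H/4\rfloor$. With $G\ge1$, this gives $G=\Omega(\min\{H,\log(H/\epsilon)/\lambda\})$. If $\log d\le1/\rho$, then $\log(\rho^{-1}\log d)\le2\lambda$. Otherwise, $\log d/\log(\rho^{-1}\log d)=\Omega(\sqrt{\log d})=\Omega(H)$. In both cases Theorem~\ref{thm:lower}(b) gives the claim.\qed

\section{Auxiliary Lemmas}

\begin{lemma}[{\citealp[Lemma D.4]{jin2020}}]\label{lem:jin}
Let $\{s_i\}$ be adapted to a filtration $\{\mathcal F_i\}$. Let $\phi_i\in\mathbb R^d$ be $\mathcal F_{i-1}$-measurable with $\|\phi_i\|_2\le1$, and put $\Lambda_k=I+\sum_{i\le k}\phi_i\phi_i^\top$. Let $\mathcal V$ be a class of functions bounded by one, with an $\varepsilon$-cover of size $\mathcal N_\varepsilon$ in the supremum norm. With probability at least $1-\delta$, for all $k$ and all $f\in\mathcal V$,
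\[
\Big\|\sum_{i\le k}\phi_i\big(f(s_i)-\EE[f(s_i)\mid\mathcal F_{i-1}]\big)\Big\|^2_{\Lambda_k^{-1}}\le2d\log(k+1)+4\log(\mathcal N_\varepsilon/\delta)+8k^2\varepsilon^2 .
\]
\end{lemma}

\begin{lemma}[\citealp{kaas1980}]\label{lem:median}
If $\mathsf B\sim\mathrm{Bin}(n,p)$, then $\Pr[\mathsf B\ge\lfloor np\rfloor]\ge1/2$.
\end{lemma}

\end{document}
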